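\documentclass[11pt]{article}
\usepackage{fullpage,amsmath,amssymb,amsthm}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\eps}{\varepsilon}
\newtheorem{thm}{Theorem}
\newtheorem{defn}[thm]{Definition}
\newtheorem{lemma}[thm]{Lemma}

\title{Continual learning at nearly optimal capacity in the fruit fly circuit}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent Shen, Dasgupta, and Navlakha proved that a fly-inspired circuit learns classes without forgetting, provided that the sparse codes of different inputs overlap by less than $1/N_o$, where $N_o$ is the size of the largest class. With a Gaussian expansion and inputs of cosine similarity at most $\xi$, their algorithm can require $N_o^{(1+\xi)/(1-\xi)-o(1)}$ Kenyon cells. We reduce this exponent to $1$ for every $\xi<1$. The binary winner-take-all code and the linear readout stay the same. Learning remains local, takes one pass, and freezes almost every synapse, but the update now acts on the cells near the firing threshold. For fixed $\xi$ and fixed sparsity, $O(N_o\log N_o\log N)$ cells suffice to classify $N$ arbitrarily labeled inputs. The result extends to slightly noisy streams and, for well-spread inputs, to sparse binary connectivity. For the Gaussian expansion, we show that no linear readout, even one trained offline, can save more than logarithmic factors.
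\end{abstract}

\section*{Introduction}

A learner that meets classes one at a time must store each new class without damaging the earlier ones. Shen, Dasgupta, and Navlakha~\cite{SDN} proposed a solution based on fruit fly olfaction. An input is expanded randomly into $m$ Kenyon cells (KCs), and only the $l$ most strongly driven cells fire. The resulting code is added to the weights of the output neuron for the input's class, while all other weights stay fixed. They call this \emph{partial freezing}. Here, we ask how many KCs such a circuit needs.

The main theorem of~\cite{SDN} concerns $N$ prototypes with pairwise cosine similarity at most $\xi$, grouped into classes of size at most $N_o$. It guarantees a margin of $1/N_o-f(\xi)$, where $f(\xi)$ bounds the fraction of active cells shared by two prototypes. This overlap does not vanish as cells are added at fixed sparsity. With 5\% of cells active, as in the fly, the theorem therefore covers only classes of bounded size. Sparser codes help, but slowly: for $\xi=0.9$, the algorithm can need about $N_o^{19}$ cells.

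Related guarantees fall into three groups. 1)~Fly Bloom filters~\cite{DSSN,SR,RS} also learn each class separately. Ram and Sinha~\cite{RS} obtain a width linear in the size of the training set, assuming that test points come from a permutation-invariant distribution. 2)~Approximation and consistency results for expand-and-sparsify codes~\cite{DT,Sinha} cover general targets, with widths exponential in the intrinsic dimension. 3)~Memorization results cover worst-case separated data, but fit the weights to all the data jointly. Bresler and Nagaraj~\cite{BN} interpolate $N$ points at mutual distance $\Delta$ with $\tilde O(N/\Delta^4)$ random ReLU units, where $\tilde O$ hides logarithmic factors. Becchetti, Russo, and Skorupinski~\cite{BRS} bound the width at which a random feature matrix has full rank, which requires $m\ge N$. Joint least-squares fitting can be done sequentially~\cite{RanPAC,FlyCL}, at the cost of storing an $m\times m$ matrix and revising the weights of old classes.

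Here, we show that a local rule with partial freezing needs a number of KCs that is nearly linear in the size of \emph{one class}, for any fixed bound $\xi<1$ on the correlations. We also show that a change of update is necessary, and that the resulting width is optimal up to logarithms. Two ingredients come from earlier work. Decoupling separated points with high-frequency sinusoids, and bounding the second moment of their sum, is the first step of Bresler and Nagaraj~\cite{BN}; high-degree polynomials play this role in~\cite{BELM,BRS}. Strengthening weak winners and weakening their close competitors was proposed by Norman et al.~\cite{Norman}. Our contribution is a single sparse update that achieves this decoupling on the unmodified winner-take-all code, together with nearly matching capacity bounds.

\section*{Results}

\subsection*{The circuit and the prototype model}

\noindent\textbf{Sparse coding.} Inputs are unit vectors $x\in\R^d$. Cell $i$ receives a drive $\psi_i(x)$. Let $\tau(x)$ be the $l$th largest of the $m$ drives. The code $\phi(x)\in\{0,1\}^m$ is
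\[
\phi_i(x)=\one[\psi_i(x)\ge\tau(x)].
\]
Cells are drawn independently from one of two models. In both, ties have probability zero for any given input.
\begin{enumerate}
\item \emph{Gaussian.} Here $\psi_i(x)=\theta_i\cdot x$ with $\theta_i\sim N(0,I_d)$. Every unit vector is an \emph{admissible} input.
\item \emph{Sparse binary.} The entries of $\theta_i$ are independent Bernoulli$(q)$ variables, and each cell has an independent fixed offset $b_i\sim N(0,1)$:
\[
\psi_i(x)=\sqrt{\tfrac{1-\nu^2}{q(1-q)}}\;\theta_i\cdot x+\nu b_i .
\]
The constants $q,\nu\in(0,1)$ can be as small as desired. A unit vector is \emph{admissible} if its entries sum to zero and $\|x\|_\infty\le r$, with $r$ as in~\eqref{eq:param} below.
\end{enumerate}

\noindent\textbf{Data.} There are admissible prototypes $p_1,\dots,p_N$ with $p_a\cdot p_{a'}\le\xi$ for $a\neq a'$, where $\xi\in[0,1)$. Arbitrary labels $y_a$ split them into nonempty classes $C_1,\dots,C_k$, each of size at most $N_o$. The data and their order do not depend on the random cells.

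\medskip
\noindent\textbf{Readout.} Each class has a weight vector, and the predicted class is the one whose weights have the largest dot product with $\phi(x)$.

\begin{defn}
Weights $v_1,\dots,v_k$ \emph{$\gamma$-separate} the classes if $v_{y_a}\cdot\phi(p_a)\ge\gamma+v_j\cdot\phi(p_a)$ for all $a$ and all $j\ne y_a$.
\end{defn}

In these terms, Theorem~2 of~\cite{SDN} says the following. If $\phi(p_a)\cdot\phi(p_{a'})\le l f(\xi)$ for all $a\ne a'$, then the class means
\begin{equation}\label{eq:hebb}
v_j=\frac{1}{|C_j|}\sum_{a\in C_j}\frac{\phi(p_a)}{l}
\end{equation}
separate the classes with $\gamma=1/N_o-f(\xi)$. The factor $1/l$ fixes the scale: the update $\phi(p)/l$ gives $p$ itself a response of $1$.

\subsection*{The band rule}

Fix a sparsity $\rho=l/m\in(0,1/4]$; the fly has $\rho\approx0.05$. Let $Z\sim N(0,1)$, and define the nominal threshold $t$ by $\Pr(Z\ge t)=\rho$. Weights start at zero. When $x$ is presented with label $j$, the \emph{band rule} makes the update
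\begin{equation}\label{eq:rule}
w_j\leftarrow w_j+u(x),\qquad u_i(x)=\frac{h(\psi_i(x))}{m\sigma},\qquad \sigma=\E\big[h(Z)\one[Z\ge t]\big].
\end{equation}
The profile $h$ is an explicit damped oscillation (Methods). It is positive just above $t$, negative just below $t$, and zero outside the band $[t-\rho/2,\,t+\rho/2]$. The factor $1/(m\sigma)$ again makes the response of an input to its own update close to $1$.

The change at a synapse depends only on the drive of its own KC and on the label. Synapses onto other output neurons are frozen, and so are synapses from cells outside the band. On average at most $l/2$ synapses change per example (Lemma~\ref{lem:signal}), compared with $l$ in~\cite{SDN}.

Given an accuracy $\eps\in(0,1/4]$, we use the parameters
\begin{equation}\label{eq:param}
L=A\log\frac{N_o}{\eps(1-\xi)},\quad
\Omega=A\Big(L+\sqrt{\tfrac{L}{1-\xi}}\Big),\quad
r=\frac{\eps}{A\Omega},\quad
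M=\frac{K(N_o+\Omega)\,\Omega}{\eps^2}.
\end{equation}
Here $A$ and $K$ are sufficiently large constants that depend only on $\rho$, and on $q,\nu$ in the binary model. The number $\Omega$ sets the frequency of $h$. For fixed $\xi$ and $\eps$, it has order $\log N_o$, and $M$ has order $N_o\log N_o$.

\subsection*{A nearly linear number of Kenyon cells separates the classes}

Why should an oscillating update help? When a stored prototype is presented again, it activates the upper half of its own band, and the increments there have a positive sum. A different prototype has drives that are a blurred copy of the stored ones. Its chance of activating a cell varies smoothly across the band, so the positive and negative increments cancel. The two codes may overlap heavily and still interfere very little.

\begin{thm}\label{thm:main}
In either model, let $\delta\in(0,1)$ and $m\ge M\log(24N^2/\delta)$. Present each prototype once to the band rule, in any order. With probability at least $1-\delta$,
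\[
\big|\,w_j\cdot\phi(p_a)-\one[y_a=j]\,\big|\le\eps\qquad\text{for all $a$ and $j$.}
\]
In particular, the weights $w_j/N_o$ separate the classes with $\gamma=(1-2\eps)/N_o$, and every prototype is classified correctly.
\end{thm}

\begin{proof}
The final weights are $w_j=\sum_{a\in C_j}u(p_a)$. Apply Theorem~\ref{thm:general} of the Supplement to each of the $kN\le N^2$ pairs of a class and a prototype.
\end{proof}

For fixed $\xi$ and $\delta$, perfect classification thus needs only
\[
m=O(N_o\log N_o\log N)
\]
cells, with no dependence on the input dimension. For larger $m$, the interference term $f(\xi)$ of~\cite{SDN} is replaced by $2\eps/N_o=\tilde O(1/\sqrt{mN_o})$, which tends to zero at fixed sparsity.

\subsection*{A novelty gate handles noise and uneven repetition}

In a realistic stream, some prototypes recur much more often than others, and none recurs exactly. Call an admissible $x$ a \emph{noisy copy} of $p_a$ if $\|x-p_a\|\le r$, and give it the label $y_a$. The \emph{gated} band rule makes the update~\eqref{eq:rule} only if the response of the target neuron satisfies $w_j\cdot\phi(x)<1/2$. It still uses no information from other classes.

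\begin{thm}\label{thm:stream}
Fix any finite or infinite stream of labeled noisy copies, and suppose that
\[
m\ge M\big[(d+2)\log(m+1)+\log(24N/\delta)\big].
\]
With probability at least $1-\delta$, the gated rule makes at most $N$ updates, and at all times it correctly classifies every noisy copy of every prototype encountered so far. If all training and test inputs come from a fixed set of $T$ noisy copies, then $m\ge M\log(24NT/\delta)$ suffices.
\end{thm}

\begin{proof}
Consider an ideal learner that makes the update~\eqref{eq:rule} exactly at the first copy of each prototype. Its update times do not depend on the random cells, and it produces at most $N$ nonzero weight vectors. By Theorem~\ref{thm:general} and a union bound, with probability at least $1-\delta$ each of these vectors responds within $\eps$ of $1$ to all relevant copies of the prototypes it stores, and within $\eps$ of $0$ to copies of the others. On this event the ideal learner classifies as claimed. Since $\eps<1/2$, induction along the stream shows that the gate opens exactly when the ideal learner updates.
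\end{proof}

\subsection*{The original update cannot reach this capacity}

Could a sharper analysis of~\eqref{eq:hebb} give the same bound? The next result rules this out, even if the sparsity is tuned to the problem.

\begin{thm}\label{thm:hebb}
Consider the Gaussian model, and fix $\xi\in(0,1)$ and $1\le\alpha<(1+\xi)/(1-\xi)$. For each $n$ there are two classes of $n$ prototypes, with pairwise similarity at most $\xi$, such that the following holds. If $n/4\le m\le n^\alpha$ and $1\le l\le m/2$, then the weights~\eqref{eq:hebb} misclassify a prototype with probability tending to $1$ as $n\to\infty$. If $l/m$ is fixed, the upper bound on $m$ can be dropped.
\end{thm}

In the example, one prototype has similarity $\xi$ with every member of the other class, and the $n$ overlaps add up (Supplement).

\subsection*{No linear readout does much better}

Our last result applies to all weights, including those found offline with access to the whole data set.

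\begin{thm}\label{thm:lower}
Consider the Gaussian model with any $l$, and let $0\le\xi\le1-n^{-2}$. There are two classes of $n$ prototypes, with pairwise similarity $\xi$, such that if
\[
m\le\max\Big\{\frac n4,\ \frac{n}{40\sqrt{(1-\xi)\log n}}\Big\},
\]
then, with probability tending to $1$ as $n\to\infty$, no weights separate the classes with $\gamma>0$.
\end{thm}

The proof is in the Supplement. For $\xi\le 1-N_o^{-2}$, Theorem~\ref{thm:main} with $\eps=1/4$ uses $\tilde O(N_o/\sqrt{1-\xi})$ cells. In this range, the band rule therefore has the optimal dependence on both the class size and the similarity, up to logarithmic factors.

\section*{Discussion}

We showed that the fly circuit can store arbitrarily labeled, strongly correlated prototypes with a number of KCs nearly linear in the largest class size. The earlier guarantee~\cite{SDN} needed codes that barely overlap. With the band rule, a constant fraction of shared cells is harmless. In the worst case, requiring learning to be local, one-pass, and confined to the target neuron costs only logarithmic factors.

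The rule asks more of a synapse than the original one does. Its increments have both signs, and it involves cells slightly below threshold. Signed weights are not needed: a common starting value for all synapses changes no prediction, so a small learning rate keeps the weights in $[0,1]$. Graded activity is not needed either. Since $h(z)=\int\one[z\ge\tau]\,dh(\tau)$ almost everywhere, the rule can be realized by binary Hebbian updates made while inhibition sweeps across the band, with a shared learning rate that changes sign. This resembles the mechanism of~\cite{Norman}. We do not claim that flies use this rule, and our constants are too large to give a guarantee for 2000 cells.

Three questions remain. First, logarithmic factors separate Theorems~\ref{thm:main} and~\ref{thm:lower}. Second, our noise radius shrinks like $1/\log N_o$, and we have not determined the capacity under noise of constant size. Third, for binary connectivity we assumed random offsets and centered, well-spread inputs, and it would be useful to know how far these assumptions can be relaxed.

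\section*{Methods}

\noindent\textbf{The plasticity profile.} Let
\[
G(y)=1-\cos(3y)\Big(\frac{\sin(y/2)}{y/2}\Big)^2,\qquad g=G'.
\]
The profile in~\eqref{eq:rule} is
\begin{equation}\label{eq:h}
h(t+z)=g(\Omega z)\,e^{-4Lz^2/\rho^2}\,\one[\,|z|\le\rho/2\,].
\end{equation}
It depends on the data only through the upper bounds $N_o$ and $\xi$. Since $\rho\le1/4$ gives $t>2/3$, the function $h$ vanishes on $(-\infty,1/2]$.

\medskip
\noindent\textbf{Constants.} In the proof of the upper bound, $c$ and $C$ denote positive constants that depend only on $\rho,q,\nu$ and may change from line to line. They do not depend on $A$. We first choose $A$ large, and then $K$. We will use
\begin{equation}\label{eq:small}
N_o\,e^{-L}\le r .
\end{equation}
To check this, put $Y=N_o/(\eps(1-\xi))\ge4$. Then $\Omega\le2A^2\log Y/\sqrt{1-\xi}$, so $N_o/r\le2A^3Y^2\le Y^A=e^L$ when $A\ge8$.

Also $r\le\sqrt{1-\xi}/5$, while distinct prototypes are at distance at least $\sqrt{2(1-\xi)}$. Noisy copies $x,x'$ of distinct prototypes are therefore at distance at least $\sqrt{1-\xi}$, that is,
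\begin{equation}\label{eq:far}
x\cdot x'\le(1+\xi)/2 .
\end{equation}

\section*{Supplement}

We write $\psi(x)$ for the drive of a single random cell. For admissible $x$, it has mean $0$ and variance $1$. In the binary model, since the entries of $x$ sum to zero,
\begin{equation}\label{eq:binary}
\psi(x)=\sqrt{1-\nu^2}\sum_{\mu=1}^d\zeta_\mu x_\mu+\nu b,\qquad \zeta_\mu=\frac{\theta_\mu-q}{\sqrt{q(1-q)}} .
\end{equation}

\subsection*{The profile has almost no low frequencies}

\begin{lemma}\label{lem:profile}
\begin{enumerate}
\item[(i)] $|h|\le3$, $\int|h|\le C/\Omega$, and $h$ has total variation at most $C$.
\item[(ii)] $\sigma\ge c/\Omega$.
\item[(iii)] There is a complex measure $\lambda$ on $\{\Omega\le|\omega|\le5\Omega\}$, of total variation at most $3$, such that $\big|h(z)-\int e^{\ii\omega z}\,d\lambda(\omega)\big|\le9e^{-L}$ for all $z$.
\end{enumerate}
\end{lemma}

\begin{proof}
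Let $V$ be $3$ plus the sum of two independent uniform variables on $[-1/2,1/2]$. Then $V\in[2,4]$, $G(y)=1-\E\cos(Vy)$, and $g(y)=\E[V\sin(Vy)]$.

(i) This representation gives $|g|\le3$ and $|g'|\le16$. Differentiating the formula for $G$ on $|y|\ge1$ then gives $|g(y)|+|g'(y)|\le C/(1+y^2)$ everywhere. The factor multiplying $g(\Omega z)$ in~\eqref{eq:h} is bounded by $1$ and has total variation $2$. All three claims follow.

(ii) Let $\varphi$ be the standard normal density, and put $H(z)=e^{-4Lz^2/\rho^2}\varphi(t+z)\one[z\le\rho/2]$. This function is nonincreasing on $[0,\infty)$. We have $G(0)=0$, $G\ge0$, and $G(y)\ge1-4/y^2\ge3/4$ for $y\ge4$. For large $A$, the bound $\Omega\ge AL$ gives $4/\Omega<\rho/2$ and $H(4/\Omega)\ge c$. Integrating by parts,
\[
\sigma=\int_0^\infty g(\Omega z)H(z)\,dz=\frac1\Omega\int_0^\infty G(\Omega z)\,d(-H)(z)\ge\frac{3H(4/\Omega)}{4\Omega}\ge\frac c\Omega .
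\]

(iii) Let $U\sim N(0,8L/\rho^2)$ be independent of $V$. Removing the indicator from~\eqref{eq:h} changes $h(t+z)$ by at most $3e^{-L}$, and leaves $\E[V\sin(V\Omega z)e^{\ii Uz}]$. For $A\ge4/\rho$,
\[
\Pr(|U|>\Omega)\le2e^{-\rho^2\Omega^2/(16L)}\le2e^{-L}.
\]
Restricting the expectation to $|U|\le\Omega$ thus costs at most $6e^{-L}$. What remains is a superposition of the frequencies $U\pm V\Omega$, with total mass at most $\E V=3$. These frequencies have absolute value in $[\Omega,5\Omega]$. Translation by $t$ only changes phases.
\end{proof}

\subsection*{Distant inputs cancel and nearby inputs do not}

\begin{lemma}\label{lem:cross}
Let $x,x'$ be admissible and satisfy~\eqref{eq:far}. Let $F:\R\to[-1,1]$ be measurable and vanish on $(-\infty,0)$. Then
\[
\big|\E[h(\psi(x))F(\psi(x'))]\big|\le Ce^{-L}.
\]
\end{lemma}

\begin{proof}
Write $\psi=\psi(x)$ and $\psi'=\psi(x')$, and let $s=\E[\psi\psi']$. By Lemma~\ref{lem:profile}(iii), the claim follows whenever
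\begin{equation}\label{eq:freq}
\big|\E[e^{\ii\omega\psi}F(\psi')]\big|\le Ce^{-L}\qquad\text{for }\Omega\le|\omega|\le5\Omega .
\end{equation}

\emph{Gaussian model.} Here $s=x\cdot x'$. If $1+s\le1/(16L)$, we argue directly. The product $h(\psi)F(\psi')$ vanishes unless $\psi+\psi'\ge1/2$. This sum is Gaussian with variance $2(1+s)\le1/(8L)$, so the event has probability at most $e^{-L}$.

Otherwise $1-s^2\ge\min\{(1-\xi)/2,\,1/(16L)\}$, and hence $\Omega^2(1-s^2)\ge A^2L/16$. Given $\psi'$, the variable $\psi$ is Gaussian with variance $1-s^2$. Thus $|\E[e^{\ii\omega\psi}\mid\psi']|=e^{-\omega^2(1-s^2)/2}\le e^{-L}$, which gives~\eqref{eq:freq}.

\emph{Binary model.} Here $s=(1-\nu^2)\,x\cdot x'+\nu^2$. Therefore $1+s\ge2\nu^2$ and $1-s\ge(1-\nu^2)(1-\xi)/2$, so $\Omega^2(1-s^2)\ge cA^2L$. For $|v|\le\pi\sqrt{q(1-q)}$,
\[
|\E e^{\ii v\zeta_\mu}|^2=1-4q(1-q)\sin^2\frac{v}{2\sqrt{q(1-q)}}\le1-\frac{4v^2}{\pi^2},
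\]
and so $|\E e^{\ii v\zeta_\mu}|\le e^{-v^2/5}$.

Fix $\omega$ as in~\eqref{eq:freq}, and let $\chi(\omega')=\E e^{\ii\omega\psi+\ii\omega'\psi'}$. If $|\omega'|\le6\Omega$, each entry of $\omega x+\omega'x'$ has absolute value at most $11\Omega r=11\eps/A$, so the last bound applies to it. By~\eqref{eq:binary} and independence,
\begin{align*}
|\chi(\omega')|&\le\exp\Big(-\tfrac15\big[(1-\nu^2)\|\omega x+\omega'x'\|^2+\nu^2(\omega+\omega')^2\big]\Big)\\
&=\exp\Big(-\tfrac15\big[\omega^2(1-s^2)+(\omega'+s\omega)^2\big]\Big).
\end{align*}
If $|\omega'|>6\Omega$, then $|\omega+\omega'|>\Omega$, and the offset alone gives $|\chi(\omega')|\le e^{-\nu^2(\omega+\omega')^2/2}$. Together these bounds give $\int|\chi|\le Ce^{-2L}$ for large $A$.

Now $\chi$ is the Fourier transform of the complex measure $J\mapsto\E[e^{\ii\omega\psi}\one[\psi'\in J]]$. By Fourier inversion, this measure has a density bounded by $Ce^{-2L}$. The region $|\psi'|\le e^{L}$ therefore contributes at most $Ce^{-L}$ to~\eqref{eq:freq}. Its complement has probability at most $e^{-2L}$, by Chebyshev's inequality.
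\end{proof}

\begin{lemma}\label{lem:signal}
Let $x$ be admissible.
\begin{enumerate}
\item[(i)] $|\Pr(\psi(x)\ge\tau)-\Pr(Z\ge\tau)|\le Cr$ for all $\tau$.
\item[(ii)] $\E[h(\psi(x))^2]\le C/\Omega$ and $\Pr(h(\psi(x))\ne0)\le\rho/2$.
\item[(iii)] If $x'$ is admissible and $\|x-x'\|\le2r$, then for all $\tau$,
\[
\big|\E\big[h(\psi(x))\one[\psi(x')\ge\tau]\big]-\sigma\big|\le C(r+|\tau-t|).
\]
\end{enumerate}
\end{lemma}

\begin{proof}
(i) In the Gaussian model the difference is zero. In the binary model, the Berry--Esseen theorem shows that the distribution function of $\sum_\mu\zeta_\mu x_\mu$ is uniformly within $C\sum_\mu|x_\mu|^3\le Cr$ of that of $Z$. Scaling both variables and adding the independent offset preserves this bound.

(ii) The drive has density at most $C$; in the binary model this comes from the offset. The first claim follows from Lemma~\ref{lem:profile}(i). By (i), the band has probability at most $\rho/\sqrt{2\pi}+Cr\le\rho/2$.

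(iii) Let $D=\psi(x')-\psi(x)$, so that $\E|D|\le2r$. Given $D$, the variable $\psi(x)$ still has density at most $C$. In the binary model this is because $D$ does not involve $b$. In the Gaussian model, $\psi(x)+D/2$ is independent of $D$ and has variance at least $1-r^2$.

The events $\{\psi(x')\ge\tau\}$ and $\{\psi(x)\ge t\}$ differ only when $\psi(x)$ lies between $t$ and $\tau-D$. This has probability at most $C(r+|\tau-t|)$, and $|h|\le3$. Finally, $z\mapsto h(z)\one[z\ge t]$ has total variation at most $C$. By (i) and integration by parts, its expectation at $\psi(x)$ is within $Cr$ of $\sigma$.
\end{proof}

\subsection*{The response of an output neuron concentrates}

The threshold $\tau(x)$ depends on all the cells, so we need a deviation bound that holds at every threshold simultaneously. Let $R_i$ denote the parameters of cell $i$, namely $\theta_i$ or $(\theta_i,b_i)$.

\begin{lemma}\label{lem:dev}
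Let $W$ be a function of the parameters of a cell, with $|W|\le B$ and $\E W^2\le v$. For fixed $x$ and $\eta>0$,
\[
\sup_\tau\Big|\frac1m\sum_{i=1}^mW(R_i)\one[\psi_i(x)\ge\tau]-\E\big[W\one[\psi(x)\ge\tau]\big]\Big|\le\eta
\]
except with probability at most $8e^{-m\eta^2/(64v)}+4e^{-mv/(3B^2)}$. The same holds simultaneously for all $x$ if this probability is multiplied by $(m+1)^{d+2}$.
\end{lemma}

\begin{proof}
We may assume $m\eta^2\ge8v$, since otherwise the bound exceeds $1$. We use the symmetrization inequality~\cite[Section~II.3]{Pollard}: if every function $F$ in a family has variance at most $m\eta^2/8$, and $s_1,\dots,s_m$ are independent random signs, then
\[
\Pr\Big(\sup_F\Big|\frac1m\sum_iF(R_i)-\E F\Big|>\eta\Big)\le4\Pr\Big(\sup_F\Big|\sum_is_iF(R_i)\Big|>\frac{m\eta}4\Big).
\]
By the Chernoff bound, $\sum_iW(R_i)^2\le2mv$ except with probability $e^{-mv/(3B^2)}$. Condition on cells that satisfy this inequality.

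For fixed $x$, sort the cells by drive. As $\tau$ varies, the signed sums are the partial sums of $s_iW(R_i)$. The maximal form of Hoeffding's inequality bounds the conditional probability on the right by $2e^{-m\eta^2/(64v)}$.

When $x$ also varies, each set $\{i:\psi_i(x)\ge\tau\}$ is cut out by a halfspace in dimension at most $d+1$. By Sauer's lemma there are at most $(m+1)^{d+2}$ such sets. Apply Hoeffding's inequality to each.
\end{proof}

\begin{thm}\label{thm:general}
Let $S\subset\{1,\dots,N\}$ with $|S|\le N_o$. For each $a\in S$, fix a noisy copy $x_a$ of $p_a$, and let $w=\sum_{a\in S}u(x_a)$. For any fixed noisy copy $x$ of any prototype $p_{a'}$,
\[
\big|\,w\cdot\phi(x)-\one[a'\in S]\,\big|\le\eps
\]
except with probability at most $24e^{-m/M}$. The inequality holds simultaneously for all noisy copies of all prototypes, except with probability at most $24(m+1)^{d+2}e^{-m/M}$.
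\end{thm}

\begin{proof}
\emph{The threshold.} Apply Lemma~\ref{lem:dev} to the constant function $1$, with $\eta=r$. The failure probability is at most $12e^{-mr^2/64}$. Outside this failure event, Lemma~\ref{lem:signal}(i) shows that for every $\tau$, the fraction of drives that are at least $\tau$ is within $Cr$ of $\Pr(Z\ge\tau)$. This fraction is at least $\rho$ at $\tau(x)$ and less than $\rho$ above it. Hence $|\Pr(Z\ge\tau)-\rho|\le Cr$ at $\tau=\tau(x)$. Since $r$ is small,
\begin{equation}\label{eq:thr}
|\tau(x)-t|\le Cr\qquad\text{and}\qquad\tau(x)\ge0 .
\end{equation}

\emph{The mean.} Put $W=\sum_{a\in S}h(\psi(x_a))$ and $\overline W(\tau)=\E[W\one[\psi(x)\ge\tau]]$. Let $\tau$ be any number in the range~\eqref{eq:thr}. By~\eqref{eq:far} and Lemma~\ref{lem:cross}, each $a\ne a'$ contributes at most $Ce^{-L}$ in absolute value to $\overline W(\tau)$. If $a'\in S$, its contribution is within $Cr$ of $\sigma$, by Lemma~\ref{lem:signal}(iii). Using~\eqref{eq:small} and Lemma~\ref{lem:profile}(ii), for large $A$ we get
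\begin{equation}\label{eq:mean}
\big|\overline W(\tau)-\sigma\one[a'\in S]\big|\le Cr=\frac{C\eps}{A\Omega}\le\frac{\eps\sigma}2 .
\end{equation}

\emph{The fluctuation.} We have $|W|\le3N_o$. In the expansion of $\E W^2$, bound the diagonal terms by Lemma~\ref{lem:signal}(ii), and the others by Lemma~\ref{lem:cross} with $F=h/3$. With~\eqref{eq:small}, this gives
\[
\E W^2\le\frac{CN_o}\Omega+CN_o^2e^{-L}\le v:=\frac{C_1N_o}{\Omega}
\]
for a constant $C_1$. Apply Lemma~\ref{lem:dev} with this $v$, with $B=3N_o$, and with $\eta=\eps\sigma/2$. Since $\sigma\ge c/\Omega$, the failure probability is at most $12e^{-cm\eps^2/(N_o\Omega)}$. The conclusion holds at every threshold, including $\tau(x)$, where it reads
\[
\big|\sigma\,w\cdot\phi(x)-\overline W(\tau(x))\big|\le\eps\sigma/2 .
\]
Together with~\eqref{eq:mean}, this is the desired inequality. As $r^2=\eps^2/(A\Omega)^2$, each of the two failure probabilities is at most $12e^{-m/M}$ for large $K$. For the simultaneous statement, use the second part of Lemma~\ref{lem:dev} in both applications.
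\end{proof}

\subsection*{Lower bounds}

Below, $e_0,e_1,\dots$ are orthonormal vectors, and ``with high probability'' means with probability tending to $1$ as $n\to\infty$. The exponent in the first proof comes from the Gaussian tail calculation familiar from spherical locality-sensitive filters~\cite{BDGL}. The second proof uses counting in the style of Cover~\cite{Cover}.

\begin{proof}[Proof of Theorem~\ref{thm:hebb}]
Let class~1 be $\{e_0,\dots,e_{n-1}\}$, and let class~2 be $\{\xi e_0+\sqrt{1-\xi^2}\,e_a:n\le a<2n\}$. All pairwise similarities are $0$, $\xi^2$, or $\xi$. We show that $e_0$ is misclassified. Here $\rho=l/m$ may vary with $n$.

Condition on the drives $z_i=\psi_i(e_0)$. The overlaps $\phi(p)\cdot\phi(e_0)/l$ of the other prototypes $p$ are then independent and lie in $[0,1]$. They have mean $\rho$ in class~1, and a common mean $\bar f=\bar f(z)$ in class~2. So $n(v_2-v_1)\cdot\phi(e_0)$ has conditional mean at least $n(\bar f-\rho)-1$ and conditional variance at most $n(\bar f+\rho)$. By Chebyshev's inequality, it suffices to show that $n\bar f\to\infty$ in probability, and that $\bar f/\rho$ exceeds some constant greater than $1$ with high probability. Passing to subsequences, we may assume that $\rho$ converges to some $\rho_0\le1/2$.

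Suppose $\rho_0>0$, and let $\Pr(Z\ge t_0)=\rho_0$. Since $m\to\infty$, the law of large numbers shows that each class-2 overlap converges in probability to $\Pr(Z\ge t_0,Z'\ge t_0)/\rho_0$, where $Z,Z'$ are standard normals with correlation $\xi$. The overlaps are bounded, so $\bar f$ has the same limit. This limit exceeds $\rho_0$ because $\xi>0$. No upper bound on $m$ was used in this case.

Suppose $\rho_0=0$. Put $t_*=\sqrt{2\log(1/\rho)}$ and fix a small $\eta>0$. For any unit input, the number of drives above $(1\pm\eta)t_*$ is binomial with mean $m\rho^{(1\pm\eta)^2+o(1)}$. Divided by $l$, this mean tends to $0$ for the plus sign and to $\infty$ for the minus sign. By the Chebyshev and Markov inequalities, $z$ therefore has the following two properties with high probability:
\begin{itemize}
\item every winner $i$ for $e_0$ has $z_i\ge(1-\eta)t_*$;
\item for $p$ in class~2, with conditional probability at least $1/2$, fewer than $l$ drives of $p$ exceed $(1+\eta)t_*$.
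\end{itemize}
Cell $i$ wins for $p$ if its drive exceeds $(1+\eta)t_*$ and fewer than $l$ of the other drives do. These two events are independent given $z$. Hence
\[
\bar f\ge\frac12\Pr\Big(Z>\frac{1-\xi+2\eta}{\sqrt{1-\xi^2}}\,t_*\Big)=\rho^{(1-\xi+2\eta)^2/(1-\xi^2)+o(1)} .
\]
Choose $\kappa$ with $(1-\xi)/(1+\xi)<\kappa<1/\alpha$. For small $\eta$ and large $n$, we get $\bar f\ge\rho^\kappa$. Then $\bar f/\rho\to\infty$, and $n\bar f\ge nm^{-\kappa}\ge n^{1-\alpha\kappa}\to\infty$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Take $p_a=\sqrt\xi\,e_0+\sqrt{1-\xi}\,e_a$ for $1\le a\le2n$, and put the first $n$ in class~1. Let $\mathcal E$ be the event that the $2n$ codes span a space of dimension at most $n/4$. On $\mathcal E$, Sauer's lemma bounds the number of sets of the form $\{a:w\cdot\phi(p_a)>0\}$ by $\sum_{i\le n/4}\binom{2n}i\le(8e)^{n/4}<3^n$. The codes are exchangeable, and $\mathcal E$ is invariant under permuting them. Thus all balanced labelings have the same chance of being separable on $\mathcal E$, and
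\[
\Pr(\mathcal E\text{ holds and the classes are separable})\le3^n\Big/\binom{2n}n\to0 .
\]

It remains to show that $\mathcal E$ holds with high probability. This is immediate if $m\le n/4$. Otherwise $n/4<m\le n/(40\sqrt{(1-\xi)\log n})$, which implies $\xi\ge1/2$ and $m=o(n^2)$. With high probability, all $2nm$ variables $\psi_i(e_a)$ with $a\ge1$ have absolute value at most $3\sqrt{\log n}$. Put $z_i=\sqrt\xi\,\psi_i(e_0)$ and $\beta=3\sqrt{(1-\xi)\log n}$, and let $\tau_0$ be the $l$th largest $z_i$. Then $|\psi_i(p_a)-z_i|\le\beta$ and $|\tau(p_a)-\tau_0|\le\beta$ for all $i$ and $a$. A cell with $|z_i-\tau_0|>2\beta$ therefore has the same state for every prototype. All such cells together add at most one to the dimension.

An interval of length $4\beta$ contains $z_i$ with probability at most $4\beta/\sqrt\pi\le3\beta$. By the Dvoretzky--Kiefer--Wolfowitz inequality and $\sqrt m=o(n)$, with high probability every such interval contains at most $3\beta m+o(n)\le9n/40+o(n)$ of the $z_i$. So the dimension is at most $n/4$ for large $n$.
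\end{proof}

\end{document}
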